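# GP-UCB is not minimax optimal in the Matérn kernel RKHS

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether GP-UCB can be tuned to attain the minimax regret $T^{(\nu+d)/(2\nu+d)}$ in the reproducing kernel Hilbert space (RKHS) of a Matérn kernel on $[0,1]^d$, under the usual conditionally subGaussian noise. We show that it cannot, for every half-integer $\nu\ge7/2$ and every $d\ge2\nu+2$. Every deterministic non-decreasing exploration schedule loses a power of $T$. Polylogarithmic schedules, which were the remaining candidates for optimality, incur regret $T^{1-o(1)}$. The cause is a bias that the algorithm's own choices introduce into its posterior mean.

## 1 Introduction

An agent maximising an unknown function $f$ on $\mathcal X=[0,1]^d$ picks a point $x_t$ in each round $t=1,\dots,T$ and sees $f(x_t)+\epsilon_t$. The noise is subGaussian conditionally on $x_t$ and the past, and $f$ has norm at most $B$ in the RKHS of a Matérn kernel of smoothness $\nu$. Performance is measured by the regret
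$$R_T=\sum_{t=1}^T\Big(\max_{\mathcal X}f-f(x_t)\Big).$$

The best known method is GP-UCB (Srinivas et al., 2010; Chowdhury and Gopalan, 2017). Given the mean $\mu_{t-1}$ and standard deviation $\sigma_{t-1}$ of a Gaussian process regressor with regulariser $\alpha$, it selects
$$x_t\in\operatorname*{argmax}_{x\in\mathcal X}\ \mu_{t-1}(x)+\beta_t\sigma_{t-1}(x).\tag{1}$$

Up to logarithms, the minimax regret is $T^{(\nu+d)/(2\nu+d)}$ (Scarlett et al., 2017; Li and Scarlett, 2022). The best guarantee for (1) is $\widetilde{\mathcal O}(T^{(\nu+2d)/(2\nu+2d)})$ (Whitehouse et al., 2023). The gap arises because the available confidence bounds need $\beta_t$ to grow polynomially. Janz et al. (2020) obtained a polylogarithmic $\beta_t$ by fitting separate regressors on the cells of a partition. Whether such changes to the algorithm are necessary, or only convenient for the analysis, has remained open (Vakili et al., 2021). Wang and Zhang (2026) rule out polynomially growing tunings under a confidence assumption, and Xu (2026) lists the polylogarithmic case as unresolved.

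We show that some change is necessary. For half-integer $\nu\ge7/2$ and $d\ge2\nu+2$, GP-UCB with polylogarithmic tuning has worst-case regret
$$R_T\ge T^{1-o(1)},$$
and no deterministic non-decreasing schedule attains the minimax exponent. The domain is the cube, the kernel is the ordinary Matérn kernel, and (1) is solved exactly, with any rule for breaking ties.

## 2 Background

**Matérn kernel family.** We rescale so that the lengthscale $\ell$ becomes one. The domain is then $[0,1/\ell]^d$, and
$$k(x)=c\int_0^\infty e^{-\tau|x|^2}\tau^{-\nu-1}e^{-1/(4\tau)}\,d\tau .$$
The RKHS $\mathcal H$ on $\mathbb R^d$, with norm $\|\cdot\|$, is the Sobolev space $H^{\nu+d/2}$. Throughout, $j=\nu+1/2\ge4$ is an integer and $m=j-1$, so $\mathcal H$ embeds in $C^{m,1/2}$. By Taylor's theorem and Markov's polynomial inequality, if $\|g\|\le1$ and $|g|\le Y$ on a segment of length $l$, then along that segment
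$$|g^{(i)}|\le Cl^{-i}(Y+l^\nu),\qquad i=1,2.\tag{2}$$

Fix a smooth, radially non-increasing $\chi$ that equals one on the unit ball and vanishes outside the ball of radius two. The bump $\chi_l=\chi(\cdot/l)$ has $\|\chi_l\|\le Cl^{-\nu}$ for $l\le1$.

**Gaussian process regression.** Let $\langle g,g'\rangle_t=\langle g,g'\rangle+\alpha^{-1}\sum_{i\le t}g(x_i)g'(x_i)$ and $e_t=\mu_t-f$. We use the standard identities
$$\sigma_t(x)=\sup_{\|g\|_t\le1}g(x),\qquad \langle e_t,g\rangle_t=\alpha^{-1}\sum_{i\le t}\epsilon_ig(x_i)-\langle f,g\rangle .\tag{3}$$
In particular $|e_t|\le\|e_t\|_t\,\sigma_t$, and $\|e_t\|_t\le\|f\|$ in the absence of noise.

The *mass* of a set of rounds is its cardinality divided by $\alpha$. We write $U_t$ for the maximum in (1), and $n^0_t$ for the mass of the rounds up to $t$ that query the origin. A superscript $\circ$ marks a quantity computed with those rounds deleted.

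## 3 Main contribution

Our instance has its maximum at a vertex of the cube. Nearby lie $2^j$ close parallel lines on which $f$ is almost optimal, and only one of them is noisy. On that line GP-UCB samples more where the noise was positive, which biases its estimate downwards on average. The regressor reads the discrepancy between the lines as a large derivative of order $j>\nu$ and extrapolates it. This drives the estimate at the vertex so low that the vertex is abandoned.

**Parameters.** Fix $c_0>0$, a large $A=A(\nu,d)$ and a small $\eta>0$. Set
$$M=T^\eta,\quad \kappa=M^{-A},\quad N=2\lceil M^{A^2}\rceil,\quad r=M^{-A^3},\quad \Delta=r^{\nu+1},$$
$$h=N^{-11/10}r,\quad \rho=N^{1/(3j)}h,\quad u=h^\nu,\quad \bar u=M^3u,\quad a=(\bar u\,r^{-1/2})^{1/m}.$$
Then $N^{-1/5}h\le a\le h\ll\rho\ll Nh\ll r$.

Constants $C,c$ may depend on $\nu,d,\ell,c_0,\eta$, but a constant in an exponent depends on $\nu$ and $d$ only. The symbols $\lesssim$ and $\mathcal O_M$ hide a factor $M^C$, while $\asymp$ and $\mathcal O$ hide constants only. We take $A$ so large that each term of the list $M,1/\kappa,N,1/r$ dominates every power of its predecessor that occurs below. The horizon $T$ is always sufficiently large.

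**The objective.** Write $x=(z,y,v,w,\bar x)\in\mathbb R\times\mathbb R^j\times\mathbb R^m\times\mathbb R\times\mathbb R^{d-2j-1}$. For a large constant $D=D(\nu)$, let
$$\zeta=z-\sum_iv_i,\qquad G_0=(\zeta-Dw)^2+\sum_i\big(y_i-(1+\rho/r)w\big)^2,$$
$$G=\sum_iy_i(y_i-\rho-w)^2+w\big[(w-r)^2+G_0\big]+\sum_iv_i\big[(v_i-a)^2+G_0\big]+r^2\sum_i\bar x_i .$$
This cubic is non-negative on the positive orthant. Its zero set $Z$ there has three parts:

- the *lines* $\{(z,\rho b,0,0,0):z\ge0\}$ for $b\in\{0,1\}^j$, of which we call $b=0$ the *edge*;
- the cluster of points $c_b=(a|b|,0,ab,0,0)$ for $b\in\{0,1\}^m$, where $|b|=\sum_i b_i$;
- the cluster of points $p+c_b$, where $p=(Dr,(r+\rho)\mathbf 1,0,r,0)$.

Separating cases according to whether $w>r/2$ and whether some $v_i>a/2$ gives
$$G(x)\ge ca\min\{\operatorname{dist}(x,Z),r\}^2 .\tag{4}$$
With $R=\min\{1,1/\ell\}/8$, define
$$f=\Delta\chi_r-u(\chi_{8Dr}-\chi_{r/2})-N^{-5/6}\Big[G\chi_{2R}+r^{\nu-1}\zeta\chi_r+a^\nu(\chi_r-\chi_{a/4})+|x|^\nu(\chi_{2R}-\chi_{4Dr})\Big].$$
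Splitting the last term dyadically shows that $\|f\|\le CN^{-5/6}\log T$. Also $f(0)=\Delta$, and $f=-u-N^{-5/6}G$ for $2r\le|x|\le4Dr$.

Let $\Omega=\{x\in\mathcal X:|x|\le2R\}$ and $W=G+(r+|x|)^\nu$. Outside $\Omega$ we have $f\le0$, with equality for $|x|\ge4R$. On $\Omega$,
$$-f\ge N^{-C}W\ \text{ if }|x|\ge a/2,\qquad -f\ge N^{-C}G-\Delta\ \text{ if }|x|<a/2 .\tag{5}$$
Indeed, only the term in $\zeta$ can be negative inside the bracket. For $|x|<a/2$ its negative part is dominated by $G/2\ge a^2\sum v_i/8$. Elsewhere $\zeta\ge-C\operatorname{dist}(x,Z)$, so (4) gives $G/2+r^{\nu-1}\zeta\chi_r\ge-N^Cr^{2\nu-3}$. This is negligible against $a^\nu$ because $\nu\ge7/2$.

**The noise.** The *segments* are the parts $Dr/4\le z\le2Dr$ of the lines. Let $J$ be the part $|z-z_0|\le Nh$ of the edge, where $z_0\in[Dr/2,3Dr/2]$ is chosen in Appendix A. Cut the middle half of $J$ into $N$ *cells* of length $h$.

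Let $t_1$ and $t_2$ be the first rounds with $U_t\le\kappa^{-4\nu}u$ and $U_t\le M^2u$, respectively. Put $q=u^2/\alpha$ and $n_\sharp=\lfloor(\kappa\alpha/u)^2\rfloor$. Consider the first $\lceil2N\sqrt\kappa/q\rceil$ rounds $t\ge t_2$ with $x_t\in J$. Among these, the first $n_\sharp$ in each cell receive an independent uniform sign as noise. All other rounds are noiseless. Thus $(\epsilon_t)$ is a martingale difference sequence bounded by one.

**Properties of the instance.** Suppose that $c_0\le\alpha\le M$, and that $c_0\le\beta_1\le\dots\le\beta_T\le M$ is predictable. Call round $t$ *admissible* if $n^0_{t-1}\le N^{1/8}u^{-2}$. On an event of probability at least $c$, the following hold for every admissible $t$.

**Lemma 1.** *We have $U_t\ge0$. The rounds up to $t$ with $0<|x_i|<a/2$ have mass at most $u^{-2}$. If $t\ge t_2$, then $\sigma^\circ_{t-1}(0)\asymp\bar u$.*

**Lemma 2.** *Let $K=N^{7/60}$ and $t\ge t_2$. Then $|e^\circ_{t-1}(0)|\le Ku$. If also $U_t\le\kappa u$, then $e^\circ_{t-1}(0)\le-\kappa^3Ku$.*

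So whenever the algorithm comes close to settling, the other data underestimate $f(0)$ by far more than $\beta_t$ standard deviations. This yields our two results.

**Theorem 1.** *Let $\nu\ge7/2$ be a half-integer, $d\ge2\nu+2$ and $B,c_0>0$. There are $C_1,\eta_0>0$, depending only on $\nu$ and $d$, such that for $0<\eta\le\eta_0$ and all large $T$ some $f$ with $\|f\|\le B$ has the following property. For every $\alpha\in[c_0,T^\eta]$ and every predictable non-decreasing $(\beta_t)$ with values in $[c_0,T^\eta]$, there is martingale difference noise with $|\epsilon_t|\le1$ under which GP-UCB has*
$$R_T\ge T^{1-C_1\eta}$$
*with probability at least $c>0$.*

**Theorem 2.** *Let $\nu,d,B,c_0$ be as above. There is $c_1=c_1(\nu,d)>0$ such that the following holds for all large $T$. For every $\alpha\in[c_0,\sqrt T]$ and every deterministic schedule $c_0\le\beta_1\le\dots\le\beta_T$, both possibly depending on $T$, some $f$ with $\|f\|\le B$ and some such noise give*
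$$\mathbb E R_T\ge T^{\frac{\nu+d}{2\nu+d}+c_1}.$$

**Practical considerations.** Theorem 1 covers the common choice $\beta_t\asymp\sqrt{\log t}$, for which it excludes every guarantee of the form $\mathcal O(T^{1-c})$. The required horizons are far too long to simulate. The results limit what can be proved about GP-UCB, and do not predict its behaviour on typical problems.

## 4 Proof of results

We first record a counting bound, a variant of the local information gain bounds of Janz et al. (2020, Lemma 1) and Wang and Zhang (2026).

**Lemma 3.** *For $\alpha\ge c_0$, the rounds with $\sigma_{t-1}(x_t)\ge s$ and $x_t$ in a given cube of side $l$ have mass at most $C(1+ls^{-1/\nu})^ds^{-2}\log T$.*

*Proof.* By subdivision we may assume $l\le cs^{1/\nu}$. By Taylor's theorem, the features $k(x-\cdot)$ of points in the cube lie within $Cl^\nu$ of a subspace of bounded dimension. Deleting observations only increases variances. So if $n$ such rounds have Gram matrix $\mathbf K$, then
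$$cns^2/\alpha\le\log\det(I+\mathbf K/\alpha)\le C\log T+Cnl^{2\nu}/\alpha .$$
The last term can be absorbed on the left. ∎

For $t\le t_2$ no noise has yet been seen, so (3) gives $U_t\ge0$ and
$$\sigma_{t-1}(x)\le C(U_t-f(x))\ \text{ for all }x\in\mathcal X,\qquad \sigma_{t-1}(x_t)\ge\frac{U_t-f(x_t)}{2M}.\tag{6}$$
In particular, Lemma 3 gives $n^0_t\lesssim u^{-2}$ for $t<t_2$.

*Proof of Theorem 1.* Let $V_t=1+n^0_t\sigma^\circ_t(0)^2$. Observations at the origin are noiseless, so its index in round $t$ is
$$\Delta+\frac{e^\circ_{t-1}(0)}{V_{t-1}}+\frac{\beta_t\sigma^\circ_{t-1}(0)}{\sqrt{V_{t-1}}}.$$
We have $V_{t_2-1}\lesssim1$, and we show by induction that $V_t\le\kappa^{-3}K$ from then on. By Lemma 1 this bound keeps the next round admissible, since $7/60<1/8$.

If $U_t\le\kappa u$, Lemma 2 bounds the index by
$$\Delta+uV_{t-1}^{-1/2}\big(M^C-\kappa^{9/2}\sqrt K\big)\le\Delta-\kappa^6u/2<0\le U_t ,$$
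so the origin is not chosen. If $U_t>\kappa u$ and the origin is chosen, then $\kappa/2\le K/V_{t-1}+M^C/\sqrt{V_{t-1}}$. Hence $V_t\le V_{t-1}+1\lesssim\kappa^{-2}K$. Queries elsewhere do not increase $V_t$, and the induction is complete.

All rounds are therefore admissible. At most $3\alpha N^{1/8}u^{-2}$ of them have $|x_t|<a/2$, which is below $T/2$ if $\eta_0$ is small. The others have $f(x_t)\le0$. Thus $R_T\ge\Delta T/2$, where $\Delta=T^{-(\nu+1)A^3\eta}$. ∎

*Proof of Theorem 2.* Let $T'=\lceil T/2\rceil$ and $\gamma=\nu/(2\nu+d)$, and fix $\eta\le\min\{\eta_0,1\}$ with $C_1\eta<\gamma$. If $\max\{\alpha,\beta_{T'}\}\le T'^\eta$, apply Theorem 1 at horizon $T'$.

Otherwise we use a noiseless form of the argument of Wang and Zhang (2026). Let $s=(\alpha/T)^\gamma$ and $\Delta'=T^{-\gamma+\eta\gamma/2}$, so that $\Delta'=o(\beta_{T'}s)$. Take $f=\Delta'\chi_l$, with $l$ a constant multiple of $\Delta'^{1/\nu}$ such that $\|f\|\le\min\{B,c_0/2\}$.

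Some cube of side $s^{1/\nu}$ receives mass at most $Cs^{-2}$. Testing (3) with a bump gives $\sigma_t\ge cs$ at its centre for all $t$. Comparing indices, every round $t\ge T'$ has $\sigma_{t-1}(x_t)\ge cs$. By Lemma 3, at most $CT(s^{1/\nu}+l)^d\log T=o(T)$ of these rounds fall in the support of $f$. Hence $R_T\ge\Delta'T/4$. ∎

**Rescaling the edge.** For $g\in\mathcal H$, let $\hat g(z)=g(z_0+hz,0)/u$. In these units $J=[-N,N]$ and cells have length one. The restriction of $k$ to a line has spectral density proportional to $(1+\xi^2)^{-j}$, so
$$\int\hat g\,\mathcal L\hat g\le\|g\|^2,\qquad\mathcal L=c_k(h^2-\partial^2)^j ,$$
where $c_k$ is the normalising constant. Summing over the rounds up to $t$ that lie in $J$, define
$$\mathfrak m_t=q\sum\delta_{z_i},\qquad S_t=\frac u\alpha\sum\epsilon_i\delta_{z_i},\qquad[\varphi,\varphi']_t=\int\varphi\mathcal L\varphi'+\int\varphi\varphi'\,d\mathfrak m_t .$$
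The noise term in (3) equals $S_t(\hat g)$.

**The good event.** Extend $S_T$ to $\bar S$ by adding independent signs at cell centres until each cell has $n_\sharp$ of them. We require three properties.

- **(N1)** For each cell $I$ and all $\varphi$ and $t$, $|S_t(\varphi1_I)|\lesssim\kappa\|\varphi\|_{H^1(I)}$, and likewise for $\bar S$.
- **(N2)** For all $t$, $|S_t(\varphi)|^2\lesssim\kappa^2\sum_I\sup_I\varphi^2$ holds for $\varphi=1$ and for $T^C$ deterministic functions specified in Section 4.3.
- **(N3)** $\|\bar S\|^2_{H^{-j}}\ge c\kappa^2N$.

A Hilbert space martingale with $n$ increments of norm at most $b$ ever exceeds $x$ in norm with probability at most $2e^{-x^2/(2nb^2)}$ (Pinelis, 1994). Applied in the dual of $H^1(I)$, this gives (N1) with probability $1-o(1)$. Azuma's inequality does the same for (N2).

For (N3), take smooth bumps $\varphi_I$ that equal one on $I$ and are supported on $I$ and its neighbours. Each $\bar S(\varphi_I)$ has second moment at least $\kappa^2/2$ and fourth moment at most $C\kappa^4$. The Paley–Zygmund inequality, applied to $\sum_I\bar S(\varphi_I)^2\le C\|\bar S\|_{H^{-j}}^2$, gives (N3) with probability at least $c$. The rest of the argument is deterministic.

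### 4.1 Proof of Lemma 1, location of the samples

Steps 1 and 2 assume that, up to the current round,
$$U_t\ge0,\qquad\|e_{t-1}\|_{t-1}\le\sqrt N .\tag{H}$$
This holds for $t\le t_2$. Step 3 uses only those rounds, and Step 4 then proves (H) for later rounds.

**Step 1: three claims.** Under (H), $\sigma_{t-1}(x_t)\ge-f(x_t)/(2\sqrt N)$. Call round $t$ *coarse* if $\sigma_{t-1}(x_t)\ge r^{\nu-1/8}$, and let $r_+=r^{1-1/(8\nu)}$. By Lemma 3, the coarse rounds with $|x_t|\le r_+$ have mass at most $N^Cr^{1/4}u^{-2}$. By (4) and (5), every non-coarse round in $\Omega$ is within $N^Cr^{19/16}\le r^{9/8}$ of $Z$.

We prove the following by induction on $t$.

- **(a)** A non-coarse $x_t$ with $|x_t|\le4Dr$ that is within $r^{9/8}$ of the edge lies on the edge.
- **(b)** If $x_t$ is on the edge with $0<z\le\rho$, then $\sigma_{t-1}(x_t)\ge N^{1/8}u$.
- **(c)** $\sum_{i\le t,\,x_i\in\Omega}W(x_i)^2\le N^C$.

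Since $\rho/h\le N^{1/12}$, Lemma 3 shows that the rounds in (b) have mass $\lesssim N^{-1/6}u^{-2}$. With (a), this proves the second assertion of Lemma 1.

Claims (a) and (b) also imply (c). The rounds with $|x_i|<a/2$ and $G<r^\nu$ have mass at most $2N^{1/8}u^{-2}$, and $W\le Cr^\nu$ there. All other rounds in $\Omega$ have $\sigma_{i-1}(x_i)\ge N^{-C}W(x_i)$ by (5). Group them by the dyadic size of $W$ and apply Lemma 3, using $|x|\le W^{1/\nu}$.

The claims have a consequence that we use repeatedly. Call $g$ *tame* if it vanishes for $|x|\ge2R$, vanishes on $Z$ except on $J$ and the part $z\le\rho$ of the edge, and satisfies
$$|g|\le N^Cr^{1/4}(r+|x|)^{\nu-1/4},\qquad|\nabla g|\le N^C(r+|x|)^{\nu-1}.$$
For tame $g$,
$$\alpha^{-1}\sum_{i\le t,\ x_i\notin J\cup\{0\}}g(x_i)^2\lesssim N^{-10}+N^{-1/6}u^{-2}\sup_{0\le z\le\rho}g(z,0)^2.\tag{7}$$
To see this, note that $|g|\le N^C(r/r_+)^{1/4}W$ for $|x|\ge r_+$. For $|x|<r_+$, let $x'$ be a nearest point of $Z$. By (4) and $W\ge(Gr^\nu)^{1/2}$,
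$$|g(x)-g(x')|\le N^Cr^{\nu-9/8}\min\{|x-x'|,r\}\le N^Cr^{1/8}W(x).$$
Claim (c) disposes of these terms. If $g(x_i')\ne0$, then by (a) round $i$ is either coarse or one of those in (b). This proves (7).

As a first application, let
$$g_*=\Big(\prod_i(1-v_i/a)-1\Big)\chi_r+\chi_{\rho/4}.$$
It equals one on the edge for $z\le\rho/4$ and vanishes at all cluster points other than the origin. Moreover $ug_*$ is tame and $\|g_*\|\le Ca^{-m}r^{-1/2}+C\rho^{-\nu}$. Hence
$$\|g_*\|_t^\circ\le C/\bar u,\qquad\|g_*\|_t\lesssim N^{1/16}/u.$$

**Step 2: the inductive step.** Suppose $|x_t|\le4Dr$ and some coordinate of $x_t$ is positive, and let primes denote derivatives in that coordinate. Write $\sigma=\sigma_{t-1}(x_t)$. Let $s_1$ and $s_2$ be the suprema of $g'(x_t)$ and $g''(x_t)$ over $\|g\|_{t-1}\le1$. Let $s_\perp$ be the first supremum with the added constraint $g(x_t)=0$.

Differentiating the dual norm in (3) gives $|\sigma'|\le s_1$ and $\sigma''\ge s_\perp^2/\sigma-s_2$. The optimality conditions for (1) therefore imply
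$$|f'|\le2\sqrt N s_1,\qquad\beta_ts_\perp^2/\sigma\le|f''|+2\sqrt Ns_2.$$
Let $g_0$ equal one near $x_t$ along this coordinate. Subtracting a multiple of $g_0$ shows that $s_\perp\ge s_1/(1+\sigma\|g_0\|_{t-1})$. Thus
$$|f'|^2\lesssim N\sigma\,(1+\sigma\|g_0\|_{t-1})^2\,(|f''|+\sqrt Ns_2).\tag{8}$$
Applying (6) at round $\min\{t,t_2\}$ gives $\sigma_{t-1}(x)\lesssim\sigma+u+|f(x)|$ on $\mathcal X$. So (2), on a segment of length $r$, bounds $s_2$.

If (a) fails, use a positive coordinate other than $z$. There $G'\ge a^2/2$, so $|f'|\ge N^{-C}r^2$, while $|f''|+s_2\lesssim r$. Take $g_0=\chi_{8Dr}$, whose norm is at most $N^Cr^{-\nu}$ by (c). Then (8) reads $r^4\le N^Cr^{\nu+5/8}$, which is false.

If (b) fails, then $-f(x_t)\le2N^{5/8}u$, which forces $z\le h/N<a/4$. In the coordinate $z$ we then have $|f'|=N^{-5/6}r^{\nu-1}$, $f''=0$ and $s_2\lesssim r^{\nu-2}$. With $g_0=g_*$, (8) reads $r^\nu/u\lesssim N^{11/3}$. This is false, since $r^\nu/u\ge N^{3.85}$.

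**Step 3: the segments are well sampled.** Suppose $t\le t_2$ and $U_t\le\Gamma u$, where $1\le\Gamma\le\kappa^{-4\nu}$. By (6), $\sigma_{t-1}\le C\Gamma u$ on the segments. Testing (3) with a bump shows that each piece of a segment of length $C\Gamma^{1/\nu}h$ has mass at least $c(\Gamma u)^{-2}$ near it. This remains true after discarding the coarse rounds.

Project the remaining points onto the segment. Lagrange interpolation at one point from each of $j$ separated pieces, averaged over the choices, gives in rescaled units
$$\|\varphi\|^2_{H^j(I)}\le C\Gamma^C\Big(\int_I|\varphi^{(j)}|^2+q\sum_{z_i\in I}\varphi(z_i)^2\Big)\tag{9}$$
for every subinterval $I$ of length at least $C\Gamma^{1/\nu}$. On the edge, (a) says that no projection is needed. On the other segments we claim that the rescaled restriction $\hat g_b$ of $g$ satisfies
$$\|\hat g_b\|^2_{L^2}\lesssim N^{4/15}\|g\|^2_{t_2-1}.\tag{10}$$

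Consider a non-coarse round $t<t_2$ near a segment. Let $x_t'$ be its projection, and write $s_t=\sigma_{t-1}(x_t)\ge u$ and $\Delta_t=f(x_t')-f(x_t)\ge0$. Since $x_t$ was preferred to $x_t'$,
$$\Delta_t\le M\big(s_t-\sigma_{t-1}(x_t')\big)_++2\|f\|s_t .$$
Define $s_t^\flat\le s_t$ by restricting the supremum in (3) to functions whose Taylor polynomial of degree $m$ at the origin vanishes. Their gradients are $\mathcal O(r^{\nu-1})$ here, so $\sigma_{t-1}(x_t')\ge s_t^\flat-Cr^{\nu+1/8}$.

This restriction changes the kernel by one of bounded rank. Comparing log-determinants therefore gives $\sum_t(s_t^2-(s_t^\flat)^2)\lesssim1$. Lemma 3 gives $\sum s_t^2\lesssim r/h$ over the rounds considered. Hence
$$\sum s_t\Delta_t\lesssim1+N^{-5/6}r/h\lesssim N^{4/15}.$$

Now let $\|g\|_{t_2-1}\le1$, so that $|g|\lesssim u+N^{-5/6}G$ near the segments by (6). Within $r^{9/8}$ of segment $b$,
$$G\asymp\rho\sum_{b_i=1}(y_i-\rho)^2+\rho^2\sum_{b_i=0}y_i+r^2\Big(w+\sum v_i+\sum\bar x_i\Big).$$
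If $x_t\ne x_t'$, stretch the segment from $x_t'$ to $x_t$ by the factor $\max\{1,\sqrt{u/\Delta_t}\}$. It stays in this neighbourhood, and $|g|\lesssim u+\Delta_t$ on it. By (2),
$$|g(x_t)-g(x_t')|^2\lesssim u\Delta_t+\Delta_t^2\lesssim s_t\Delta_t .$$
Summing, and using (9) with $\Gamma=M^2$, proves (10).

**Step 4: (H) persists.** By (N1), (3) and (9), both $\|e_t\|_t$ and $\|e^\circ_t\|^\circ_t$ are $\lesssim\kappa\sqrt N$, and so at most $\sqrt N$.

In the region $|x|>4R$, where $f=0$, place $N^2$ disjoint bumps $g$ of radius $CM^{2/\nu}h$. By (6) at round $t_2$, each has $\|g\|_t\ge2\|g\|$ for $t\ge t_2-1$. Since $\sigma_t(x_i)\ge g(x_i)/\|g\|_t$, the samples under each bump satisfy $\alpha^{-1}\sum\sigma_t(x_i)^2\ge1/2$.

If $U_{t+1}<0$, then $|e_t|\ge c_0\sigma_t$ throughout this region, so $\|e_t\|_t^2\ge cN^2$. This is a contradiction, and (H) follows.

**Step 5: the variance at the origin.** Write $s=\sigma_t^\circ(0)$ with $t\ge t_2-1$. Testing with $g_*$ gives $s\ge c\bar u$. For the converse, define
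$$\Lambda g=\sum_{b\in\{0,1\}^m}(-1)^{|b|}\big(g(c_b)-g(p+c_b)\big).$$
This functional annihilates polynomials of degree at most $m$, and $|\Lambda g|\le Ca^mr^{1/2}\|g\|=C\bar u\|g\|$.

Take $g$ with $\|g\|_t^\circ=1$ and $g(0)=s$. Then $\|g-sg_*\|_t\le1+Cs/\bar u$. At the other cluster points $g-sg_*$ agrees with $g$, and $\sigma_t\le CM^2u$ there by (6). Hence
$$s\le C\bar u+CM^2u(1+Cs/\bar u),$$
which gives $s\le C\bar u$. ∎

Since $n^0_{t_2-1}\lesssim u^{-2}$, Step 5 also lets us replace $\|g\|_{t_2-1}$ in (10) by $\|g\|^\circ_t$ for any $t\ge t_2-1$.

### 4.2 Proof of Lemma 2, bias at the maximiser

The next lemma, proved in Appendix A, relates the edge to the rest of the cube. Let $\varpi=K/N=N^{-53/60}$.

**Lemma 4.** *For every $\varphi\in H^j(\mathbb R)$ supported in $J$, there is $\psi\in\mathcal H$ with $\hat\psi=\varphi$ on $J$ and the following properties whenever round $t+1$ is admissible.*

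1. *For some $\vartheta\asymp1/\log T$ independent of $\varphi$,*
$$\Big|\psi(0)/\bar u-\vartheta\varpi\!\int\!\varphi\Big|\le N^{-1/11}\varpi\|\varphi\|_1+CN^{-11/20}\|\varphi\|_{H^j}.$$
2. $\|\psi\|_t^2\le[\varphi,\varphi]_t+N^{-1/2}(\|\varphi\|_1+\|\varphi\|_{H^j})^2$.
3. *If $t\ge t_2-1$ and $\|g\|_t^\circ\le1$, then*
$$\big|\langle\psi,g\rangle^\circ_t-[\varphi,\hat g]_t\big|\le\frac{C\varpi|\int\varphi|}{\log^{3/2}T}+N^{-1/13}\varpi\|\varphi\|_1+M^CN^{-8/15}\|\varphi\|_{H^j}.$$

*The same holds with $J$ replaced by $[-2N,2N]$ throughout.*

**A regressor on the circle.** Join the ends of $J$ and regard $[\cdot,\cdot]_t$ as a form on the resulting circle. Let $\tilde c_t$ be its reproducing kernel, and put
$$\tilde\sigma_t(z)^2=\tilde c_t(z,z),\qquad\tilde e_t(z)=S_t(\tilde c_t(z,\cdot)).$$
By (9), the form dominates $\kappa^C\|\cdot\|^2_{H^j}$ from round $t_1$, and $M^{-C}\|\cdot\|^2_{H^j}$ from round $t_2$.

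Representers decay exponentially, by the argument of Combes and Thomas (1973). Indeed, if the first $j$ derivatives of $\omega$ are bounded by $\varepsilon\le1$, then
$$[g,e^{2\omega}g]_t=[e^\omega g,e^\omega g]_t+\mathcal O(\varepsilon\|e^\omega g\|_{H^j}^2).$$
Take $\omega$ to be a small multiple of a smoothed distance to a unit interval. The representer of a functional supported in that interval then decays at rate $\kappa^C$ from round $t_1$, and at rate $M^{-C}$ from round $t_2$. By (N1), $\tilde e_t$ has $H^j$ norm $\lesssim\kappa$ on each unit interval, and it decays exponentially away from the cells.

Let $J'=\{|z|\le N-\sqrt N\}$. We claim that on $J'$, from round $t_1$ on,
$$|\hat\sigma_t-\tilde\sigma_t|+|\hat e_t-\tilde e_t|\le N^{-1/40}.\tag{11}$$
For $z\in J'$, cut off $\tilde c_t(z,\cdot)$ near the ends of $J$ to obtain $\varphi$. Since $\mathcal L$ is local, $|[\varphi,\hat g]_t-\hat g(z)|\le N^{-10}\|g\|^\circ_t$ for all $g$. Cauchy–Schwarz then bounds $\hat\sigma_t(z)$ from above. Testing (3) with $\psi$ and using Lemma 4(2) bounds it from below.

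The bound on $\hat e_t$ is immediate before round $t_2$. Afterwards, Lemma 4(3) and (3) give
$$\hat e_t(z)=S_t(\varphi)-\langle f,\psi\rangle-n_t^0\psi(0)e_t(0)+\mathcal O_M(N^{-1/30}).$$
Here $n_t^0|e_t(0)|\le|e_t^\circ(0)|/\sigma^\circ_t(0)^2\le C\sqrt N/\bar u$. So the third term is $\mathcal O_M(N^{-1/20})$ by Lemma 4(1), and (11) follows.

The same argument on $[-2N,2N]$ gives $|\hat e_t|\lesssim\kappa$ on all of $J$. Since $U_t\ge0$ and $f=-u$ on $J$, every sample in $J$ has $\sigma_{t-1}(x_t)\gtrsim u$. By Lemma 3, $\mathfrak m_t(I)\lesssim1$ for every unit interval $I$, and hence $\tilde\sigma_t\gtrsim1$. Section 4.3 uses these facts to prove the following.

**Lemma 5.** *If $t$ is admissible and $U_t\le\kappa u$, then $\int\tilde e_{t-1}\le-M^{-C}\kappa^2N$.*

*Proof of Lemma 2.* Apply Lemma 4 to the function $\varphi$ obtained by cutting off $\tilde e_{t-1}$ near the ends of $J$. It has $\|\varphi\|_1\lesssim\kappa N$ and $\|\varphi\|_{H^j}\lesssim\kappa\sqrt N$. Also $[\varphi,\hat g]_{t-1}=S_{t-1}(\hat g)$ up to $N^{-10}\|g\|^\circ_{t-1}$.

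By (3), $\|e^\circ_{t-1}-\psi\|^\circ_{t-1}$ is therefore at most the bound in Lemma 4(3) plus one. Since $\sigma^\circ_{t-1}(0)\le C\bar u$ and $\log^{-3/2}T=o(\vartheta)$,
$$e^\circ_{t-1}(0)/\bar u=(1+o(1))\,\vartheta\varpi\int\tilde e_{t-1}+\mathcal O_M(N^{-1/13}K).$$
The two assertions follow from $|\int\tilde e_{t-1}|\lesssim\kappa N$ and Lemma 5. ∎

### 4.3 Proof of Lemma 5, bias on the edge

We work on the circle and index by the number $n$ of samples in $J$. Thus $\beta_n$ now denotes the multiplier in force when $z_{n+1}$ is drawn.

Errors of order $\kappa^{-C}N^{-1/40}$ are smaller than every power of $\kappa$ below, and we omit them. The set $J\setminus J'$ has length and $\mathfrak m_n$-measure $\lesssim\sqrt N$, so it contributes only such errors to averages.

**Step 1: a potential.** Write $\mathfrak m_n=\lambda_n\,dz+\delta_n$, where $\lambda_n=nq/(2N)$. From round $t_2$ on, $1\lesssim\lambda_n\lesssim1$. Let $c_\lambda$ be the convolution kernel of $(\mathcal L+\lambda)^{-1}$. Put $\bar\sigma_n^2=c_{\lambda_n}(0)$, and let $\mathcal B$ be convolution with $c_{\lambda_n}^2$.

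The operator $E=(\mathcal L+\lambda_n)^{-1/2}\delta_n(\mathcal L+\lambda_n)^{-1/2}$ has trace zero. So the log-determinant of the uniform design exceeds that of the actual design by
$$\mathcal D_n=\operatorname{tr}\big(E-\log(I+E)\big)\ge0.$$
The identity $(I+E)^{-1}=I-E+E^2(I+E)^{-1}$ gives
$$\tilde\sigma_n^2=\bar\sigma_n^2-\mathcal B\delta_n+\mathcal R_n,\qquad\mathcal R_n\ge0.$$
In particular, the average of $\tilde\sigma_n^2$ is at least $\bar\sigma_n^2$.

From round $t_2$ on, the spectrum of $I+E$ lies in $[M^{-C},M^C]$, and the symbol of $\mathcal B$ is within a factor $M^C$ of $(1+\xi^2)^{-j}$. Since $\operatorname{tr}E^2=\int\mathcal B\delta_n\,d\delta_n$,
$$\|\delta_n\|_{H^{-j}}^2+\int\mathcal R_n\lesssim\mathcal D_n.\tag{12}$$
Concavity of the log-determinant in $\lambda$ and the rank-one update formula give
$$\mathcal D_{n+1}-\mathcal D_n\le q\big(\bar\sigma_n^2-\tilde\sigma_n(z_{n+1})^2\big).\tag{13}$$

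Let $L_n=\max_{J'}(\tilde\sigma_n+\tilde e_n/\beta_n)$. By (11), a sample $z_{n+1}\in J'$ attains this maximum. Let $\theta_n=2\max_{J'}\tilde\sigma_n/\beta_n$, which is non-increasing in $n$. Then from round $t_2$ on,
$$\tilde\sigma_n^2+\theta_n\tilde e_n\le L_n^2+\mathcal O_M(\kappa^2)\ \text{ on }J',\quad\text{with equality at }z_{n+1}.\tag{14}$$

At round $t_1$, (6) and Lemma 3 give $\lambda\lesssim\kappa^{8\nu}$. Hence $\mathcal D\le C(\log T+N\lambda^{1/(2j)})\lesssim\kappa^3N$. Until round $t_2$ the samples maximise $\tilde\sigma_n$, so (13) preserves this bound. Later samples maximise it up to $\mathcal O_M(\kappa)$. Thus $\mathcal D_n\lesssim\kappa^{3/2}N$ until the noise stops, and $\mathcal D_n\lesssim\kappa N$ afterwards.

The noisy phase raises $\lambda$ by $\sqrt\kappa$. A cell that receives fewer than $n_\sharp$ samples in this phase gains measure $\lesssim\kappa^2$. Testing the change in $\delta$ against bumps inside such cells shows, by (12), that there are $\lesssim\sqrt\kappa N$ of them. By (N1) and (N3), the final noise measure $S$ satisfies
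$$\|S\|_{H^{-j}}^2\ge c\kappa^2N,\qquad\|S\|^2_{H^{-1}}\lesssim\kappa^2N.\tag{15}$$
From now on we consider only indices after the noise has stopped.

**Step 2: a sharper bound.** Testing the equation for $\tilde e_n$ against the constant function gives
$$(\lambda_n+c_kh^{2j})\int\tilde e_n=S(1)-\int\tilde e_n\,d\delta_n.\tag{16}$$
By (N2), $|S(1)|\lesssim\kappa\sqrt N$. So (12) gives $|\int\tilde e_n|\lesssim\kappa^{3/2}N$.

We claim that the partial sums of $q\tilde e_n(z_{n+1})$ are $\mathcal O_M(\kappa^{3/2}N)$. Split the indices into $\lesssim\kappa^{-1/2}$ blocks, each raising $\lambda$ by at most $\sqrt\kappa$. By (12), the measures that a block adds to the unit intervals form a vector of Euclidean norm $\lesssim\sqrt{\kappa N}$. For a block starting at $n_0$,
$$\tilde e_n-\tilde e_{n_0}=-\int\tilde c_n(\cdot,z)\,\tilde e_{n_0}(z)\,d(\mathfrak m_n-\mathfrak m_{n_0})(z).\tag{17}$$
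By exponential decay, the local $H^j$ norms of this difference, maximised over the block, form a vector of norm $\lesssim\kappa^{3/2}\sqrt N$.

Replacing $\tilde e_n$ by $\tilde e_{n_0}$ therefore costs $\lesssim\kappa^2N$ per block. It remains to sum the integrals of $\tilde e_{n_0}$ against the block increments of $\lambda\,dz$ and of $\delta$. The first sum is controlled by the bound on $\int\tilde e_n$. Summation by parts bounds the second by
$$M^C\big(\kappa\sqrt N+\kappa^{-1/2}\kappa^{3/2}\sqrt N\big)\sqrt{\kappa N}.$$
This proves the claim. Since $\theta_n$ is monotone, it also holds for $q\theta_n\tilde e_n(z_{n+1})$.

Put $\ell_n=L_n-\bar\sigma_n$. Averaging (14) gives $\ell_n\ge-M^C\kappa^{3/2}$. Inserting the equality case of (14) into (13) and summing now yields
$$\mathcal D_n+q\sum_{k<n}|\ell_k|\lesssim\kappa^{3/2}N.\tag{18}$$

**Step 3: from most indices to the current one.** Let $t$ be as in the lemma, let $n$ be the number of earlier samples in $J$, and write $\beta$ for the multiplier of round $t$. We will find $k_0<n$ with
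$$\ell_{k_0}\lesssim\kappa^{9/8},\qquad\lambda_n-\lambda_{k_0}\le2\kappa^2.\tag{19}$$

From $U_t\le\kappa u$ we get $\beta\bar\sigma_n\le1+\mathcal O_M(\kappa)$, and so $\lambda_n\ge c$. By (6) and Lemma 3, $\lambda\le CM^{-2}\log T$ at round $t_2$, so the noise stopped when $\lambda=o(1)$.

By (18), some $n'<n$ with $\lambda_n-\lambda_{n'}\le\kappa^{3/8}$ has $z_{n'+1}\in J'$ and $\ell_{n'}\lesssim\kappa^{9/8}$. The maximal index is always non-negative, so $\beta_{n'}L_{n'}\ge1$. Hence $1/\beta_{n'}-1/\beta\lesssim\kappa^{3/8}$.

Let $\kappa_1\lesssim\kappa$ bound every $|\tilde e_k|$, let $\Theta$ be a large fixed power of $M$, and set
$$H_k=\ell_k+\kappa_1/\beta_k-\Theta\kappa^{3/4}\lambda_k.$$
Take $k_0$ to be the last index in $[n',n)$ with $H_{k_0}\le H_{n'}$. It satisfies the first bound in (19).

Suppose that the second bound fails, and consider the block after $k_0$ that raises $\lambda$ by $\tau=\kappa^2$. Let $\mathfrak n_k$ be the measure it adds in $J'$ up to index $k$. Let $\mathfrak n$ be the total, and $\mathfrak n^*$ the largest measure that $\mathfrak n$ gives a unit interval. Within the block $H_k>H_{k_0}$. Using (17) and the monotonicity of $\beta_k$, we find for $z_{k+1}\in J'$ that
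$$(\tilde\sigma_{k_0}-\tilde\sigma_k)(z_{k+1})\le\bar\sigma_{k_0}-\bar\sigma_k-\Theta\kappa^{3/4}(\lambda_k-\lambda_{k_0})+\mathcal O_M(\kappa\mathfrak n^*).\tag{20}$$

We have $\tilde c_{k_0}(z,z')\gtrsim1$ for $|z-z'|\le M^{-C}$. So adding measure $\omega\lesssim1$ that close to $z$ lowers $\tilde\sigma(z)$ by $\gtrsim\omega$. Applying (20) to the last sample in each such short interval gives $\mathfrak n^*\lesssim\tau+\kappa\mathfrak n^*$, and hence $\mathfrak n^*\lesssim\tau$.

Let $\tilde{\mathcal B}$ be the positive semidefinite operator with kernel $\tilde c_{k_0}^2$. Expanding the resolvent, and using $\tilde\sigma_{k_0}\le\bar\sigma_{k_0}+\mathcal O_M(\kappa)$ on $J'$, the left side of (20) is at least
$$\frac{\tilde{\mathcal B}\mathfrak n_k(z_{k+1})}{2\bar\sigma_{k_0}}-\mathcal O_M(\kappa\tau).$$
Let $b_0=\int c_\lambda^2=-\partial_\lambda c_\lambda(0)$, evaluated at $\lambda=\lambda_{k_0}$. As an operator from $L^2$ to $H^j$, the difference $\tilde c_{k_0}-c_\lambda$ has squared Hilbert–Schmidt norm $\lesssim\mathcal D_{k_0}$. Therefore $\sum_I\sup_I|\tilde{\mathcal B}1-b_0|^2\lesssim\kappa^{3/2}N$, summing over unit intervals. By positive semidefiniteness,
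$$\int\tilde{\mathcal B}\mathfrak n\,d\mathfrak n\ge2\tau\int\tilde{\mathcal B}1\,d\mathfrak n-\tau^2\int\tilde{\mathcal B}1\ge2N\tau^2\big(b_0-\mathcal O_M(\kappa^{3/4})\big).$$

The sum of $q\tilde{\mathcal B}\mathfrak n_k(z_{k+1})$ over the block is half of this integral, up to a negligible diagonal. Summing (20) with weight $q$ and dividing by $N\tau^2$ thus gives
$$\frac{b_0}{2\bar\sigma_{k_0}}-\mathcal O_M(\kappa^{3/4})\le\frac{b_0}{2\bar\sigma_{k_0}}-\Theta\kappa^{3/4}.$$
The hidden factor does not depend on $\Theta$. This is a contradiction for large $\Theta$, and (19) follows.

**Step 4: the design is correlated with the noise.** We work at index $k_0$ and drop it from the notation. By (14) and (19), $\tilde\sigma^2+\theta\tilde e-\bar\sigma^2$ is at most $M^C\kappa^{9/8}$ on $J'$. Its average is at least $-M^C\kappa^{3/2}$, so its $L^1$ norm is $\lesssim\kappa^{9/8}N$.

Let $\bar e=c_\lambda*S$. Then $\tilde e-\bar e=-c_\lambda*(\tilde e\delta)$ has $H^j$ norm $\lesssim\kappa^{7/4}\sqrt N$. With (12) and (18), this gives
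$$\|\mathcal B\delta-\theta\bar e\|_1\lesssim\kappa^{9/8}N .$$

Let $\mathcal P$ project onto the frequencies $|\xi|\le\Xi=\kappa^{-1/10}$, and put $g=\mathcal B^{-1}\mathcal P\bar e$. Then $g=\phi*S$, where the symbol of $\phi$ is $\lesssim1$ and is supported in $|\xi|\le\Xi$. Consequently
$$\sum_I\sup_I\phi^2\le C\|\phi\|_2\|\phi\|_{H^1}\lesssim\Xi^2.$$
The functions in (N2) are the translates of these kernels, for all indices up to $T$, along a grid of spacing $1/T$. Thus $\|g\|_\infty\lesssim\kappa\Xi$.

By (15), $\theta\int g\bar e\gtrsim\|\mathcal PS\|^2_{H^{-j}}\gtrsim\kappa^2N$. Since $j\ge4$, we also have $\|(I-\mathcal P)\bar e\|_{H^j}\lesssim\Xi^{-3}\kappa\sqrt N$. Finally $\int\mathcal P\bar e\,d\delta=\int g\,\mathcal B\delta$, so
$$\int\tilde e\,d\delta=\theta\int g\bar e+N\,\mathcal O_M\big(\kappa^{17/8}\Xi+\kappa^{7/4}\Xi^{-3}+\kappa^{5/2}\big)\gtrsim\kappa^2N .$$
By (16), $\int\tilde e_{k_0}\le-M^{-C}\kappa^2N$. By (17) and (19), passing from $k_0$ to $n$ changes this integral by $\mathcal O_M(\kappa^3N)$. ∎

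## 5 Related work

Three lines of work come closest to ours.

*Lower bounds for GP-UCB.* Wang and Zhang (2026) show that polynomially growing tunings explore too much, assuming that the confidence intervals hold. The easy half of Theorem 2 follows their idea. Xu (2026) obtains linear regret for two specific calibrations on a constructed RKHS and leaves the Matérn case open. Theorem 1 treats the opposite regime, in which exploration is light and the confidence intervals fail.

*Adaptive designs.* Lattimore (2023) and Hu and Simchi-Levi (2026) prove that adaptive sampling can inflate the error of kernel regression by a polynomial factor. The idea of gathering many small biases into one direction comes from that work. Their kernels and sampling rules are built for the purpose, and the latter paper leaves open both the Matérn kernel and the regret of GP-UCB. Here the algorithm itself generates the design.

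*Bias of sample means.* Optimistic sampling is known to bias the sample means of finitely many arms downwards (Nie et al., 2018; Shin et al., 2019), with sharp rates given by Wang et al. (2026). Lemma 5 is a counterpart for a continuum of correlated arms. Its potential is the one behind greedy D-optimal design (Wynn, 1970).

## 6 Discussion

We have shown that, for half-integer $\nu\ge7/2$ and $d\ge2\nu+2$, a polynomial gap between GP-UCB and the minimax rate is a property of the algorithm. With a polylogarithmic multiplier, the partitioned method of Janz et al. (2020) has regret $\mathcal O(T^{1-c})$, while a single global regressor can suffer $T^{1-o(1)}$.

The result has three limitations:

- The construction needs $\nu$ to exceed the degree of $G$, so it says nothing about $\nu=3/2$ or $5/2$. It also does not cover low dimensions.
- The noise satisfies the assumptions of the standard upper bounds, but its variance depends on place and time. We do not treat identically distributed noise.
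- The objective depends on $T$, as is usual in minimax lower bounds, and the schedule must be non-decreasing.

## A Proving Lemma 4, extension from the edge

Normalise $\|\varphi\|_{H^j}=1$ and return to the original units by setting $\Phi(z)=u\varphi((z-z_0)/h)$. Note that $\rho^{-j}r^{-1/2}\|\Phi\|_1=\varpi\|\varphi\|_1$. In this appendix the lines extend over all $z\in\mathbb R$. We write $\langle\xi\rangle^2=1+|\xi|^2$ and $\mathcal L_1=c_k\langle\xi\rangle^{2j}$.

**Step 1: the minimum-norm extension.** For $\gamma\subset\{1,\dots,j\}$, let $l=j-|\gamma|$ and $s_\gamma(b)=\prod_{i\in\gamma}(-1)^{b_i}$. Let $\mathcal K_\gamma F\in\mathcal H$ represent the functional
$$g\mapsto\sum_bs_\gamma(b)\int F(z)\,g(z,\rho b,0)\,dz.$$
On line $b$ it equals $s_\gamma(b)P_\gamma F$, where $P_\gamma$ is the Fourier multiplier
$$P_\gamma(\xi)=\int(1-e^{-\tau\rho^2})^{|\gamma|}(1+e^{-\tau\rho^2})^{l}\,d\pi_\xi(\tau),\qquad d\pi_\xi=c\tau^{-j-1}e^{-\langle\xi\rangle^2/(4\tau)}d\tau .$$
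The measure $\pi_\xi$ has total mass $1/\mathcal L_1$. Splitting the integral at $\tau=\rho^{-2}$ gives the following estimates.

- If $\rho\langle\xi\rangle\ge1$, then $c\le P_\gamma\mathcal L_1=1+\mathcal O(e^{-c\rho\langle\xi\rangle})$.
- If $\rho\langle\xi\rangle\le1$ and $l\ge1$, then $P_\gamma\asymp\rho^{2|\gamma|}\langle\xi\rangle^{-2l}$.
- If $\rho\langle\xi\rangle\le1$ and $l=0$, then $c\rho^{2j}\le P_\gamma=c'\rho^{2j}\big(\log\frac1{\rho\langle\xi\rangle}+\mathcal O(1)\big)$.

Differentiating under the integral gives $|\partial^nP_\gamma|\le C_n\langle\xi\rangle^{-n}P_\gamma$. For $l=0$ and $n\ge1$ it also gives $|\partial^nP_\gamma|\le C_n\langle\xi\rangle^{-n}\rho^{2j}$.

Define $\Psi=2^{-j}\sum_\gamma\mathcal K_\gamma P_\gamma^{-1}\Phi$. It equals $\Phi$ on the edge and vanishes on the other lines. The multiplier $Q_\gamma=P_\gamma^{-1}-\mathcal L_1$ is bounded by $C\rho^{-2j}$, and
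$$\langle\Psi,g\rangle=\int\varphi\mathcal L\hat g+2^{-j}\sum_\gamma\langle\mathcal K_\gamma Q_\gamma\Phi,g\rangle.\tag{21}$$
Since $(h/\rho)^{2j}=N^{-2/3}$, taking $g=\Psi$ gives $\|\Psi\|^2\le\int\varphi\mathcal L\varphi+CN^{-2/3}$.

**Step 2: the remainder in (21).** Let $\phi_\gamma$ be the kernel of the multiplier $(1+i\xi)^{-l}P_\gamma^{-1}$. Dyadic decomposition and integration by parts give
$$|\phi_\gamma^{(n)}(z)|\le C_n\rho^{-2|\gamma|}|z|^{-l-1-n}\qquad\text{for }|z|\ge r/2 .$$
For $l=0$ we also have $|\phi_\gamma(z)|\le C\rho^{-2j}/(|z|\log^2T)$ in this range. Indeed, $z\phi_\gamma$ is the sine transform of the odd function $\partial(P_\gamma^{-1})$, up to a constant. For $|\xi|\le(r\rho)^{-1/2}$, the $n$th derivative of that function is at most $C_n\rho^{-2j}\langle\xi\rangle^{-n-1}/\log^2T$. Higher frequencies contribute an arbitrarily large power of $\rho/r$.

Define the tail
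$$F_\gamma=(1+\partial)^l\big[(1-\chi_r(\cdot-z_0))\,\phi_\gamma*\Phi\big].$$
We have $P_\gamma\langle\xi\rangle^{2l}\le C\rho^{2|\gamma|}$, with an extra factor $\log T$ when $l=0$. For $l\ge1$ this gives $\|\mathcal K_\gamma F_\gamma\|\le C(\rho/r)^l\varpi\|\varphi\|_1$. For $l=0$, write $\phi_\gamma*\Phi$ as $\phi_\gamma(\cdot-z_0)\int\Phi$ plus an error controlled by $\phi_\gamma'$. Then
$$\|\mathcal K_\gamma F_\gamma\|\le C\varpi\sqrt{\log T}\Big(\frac{|\int\varphi|}{\log^2T}+\frac{Nh}r\|\varphi\|_1\Big).$$

Because $\mathcal L_1$ is local, $Q_\gamma\Phi-F_\gamma$ is supported in $|z-z_0|\le2r$, which lies within the segments. Its $L^2$ norm is at most $C\rho^{-2j}\|\Phi\|_2$. By (10), its contribution to (21) is $\lesssim N^{-2/3+2/15}\|g\|_t^\circ=N^{-8/15}\|g\|^\circ_t$. So the sum in (21) obeys the bound in part 3.

**Step 3: the value of $Y=\Lambda\Psi$.** The part of $\Lambda\Psi$ from the cluster at the origin is $\pm a^m$ times an average of $\prod_i(\partial_z+\partial_{v_i})\Psi$ within distance $Ca$ of the origin. This derivative vanishes at the origin, because $\Psi$ is even in each $v_i$ and is zero on the edge nearby. That part is therefore $\mathcal O(a^\nu)=\mathcal O(\bar uN^{-11/20})$.

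The other part is $2^{-j}\sum_\gamma\int\Phi\,P_\gamma^{-1}X_\gamma$, where
$$X_\gamma(z)=-\sum_{b\in\{0,1\}^m}\ \sum_{b'\in\{0,1\}^j}(-1)^{|b|}s_\gamma(b')\,k\big(p+c_b-(z,\rho b',0)\big).$$
The Gaussian mixture factorises over coordinates, so the Fourier transform of $X_\gamma$ is bounded by
$$C\int(a|\xi|+\tau a^2)^m(\tau r\rho)^{|\gamma|}e^{-\tau r^2}d\pi_\xi\le Ca^m\rho^{|\gamma|}r^{l+1}(r\langle\xi\rangle)^{-2l}e^{-cr|\xi|}.$$
After division by $P_\gamma$ this is at most $Ca^m\rho^{-j}(\rho/r)^l\,re^{-cr|\xi|}$. Hence $|P_\gamma^{-1}X_\gamma|\le Ca^m\rho^{-j}(\rho/r)$ for $l\ge1$.

For $l=0$, the derivative of $P_\gamma^{-1}X_\gamma$ is $\mathcal O(a^m\rho^{-j}/r)$. The expansion of $P_\gamma$ gives
$$(P_\gamma^{-1}X_\gamma)(z_0)=\frac{X_\gamma(z_0)}{c'\rho^{2j}\log(r/\rho)}+\mathcal O\Big(\frac{a^m\rho^{-j}}{\log^2T}\Big).$$
The mixture formula also gives $\partial_{y_1}\cdots\partial_{y_j}k(x)=\pm c\,y_1\cdots y_j\,e^{-|x|}/|x|$. Replacing differences by derivatives, we find for $l=0$ and fixed $\omega$ that
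$$X_\gamma(Dr+\omega r)=a^m\rho^j\Big(\pm c\,\frac{d^m}{d\omega^m}(j+1+\omega^2)^{-1/2}+o(1)\Big).$$

This derivative is not identically zero and has integral zero, so it takes both signs. Choose $\omega$ to make the main term positive. Then take $D\ge2|\omega|$ large, and set $z_0=(D+\omega)r$. Since $a^m\rho^{-j}uh=\bar u\varpi$ and $Nh/r=N^{-1/10}$, the number $Y$ obeys the estimate in part 1.

**Step 4: localisation.** The Fourier transform of $\Psi$ on $\mathbb R^d$ is the spectral density of $k$ times that of its source. We have $|\sum_bs_\gamma(b)e^{i\rho b\cdot\xi_y}|\le C(\rho|\xi|)^{|\gamma|}$. So for $\xi\in\mathbb R^d$ with $\langle\xi\rangle\le1/r$, the transform of the source is at most
$$C\|\Phi\|_1\rho^{-j}\langle\xi\rangle^j\le N^Cr^{1/2}\langle\xi\rangle^j.$$
Using $\|\Psi\|\le C$ for higher frequencies, we obtain
$$\|\Psi\|_{C^{m,1/4}}\le C\|\Psi\|_{H^{\nu+d/2-1/4}}\le N^Cr^{1/4}.\tag{22}$$

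Repeat Step 2 with cutoff radius $\sqrt r$ in place of $r$. This writes $\Psi$ as a term of norm at most $N^Cr^{1/4}$, plus a function $\Psi_1$ whose source lies within $C\sqrt r$ of the origin. The commutator of $\chi_R$ with the multiplier $\langle\xi\rangle^{2\nu+d}$ has order $2\nu+d-1$. Therefore $\|(1-\chi_R)\Psi_1\|\le C\|\Psi_1\|_{H^{\nu+d/2-1}}$, and (22) gives
$$\|(1-\chi_R)\Psi\|\le N^Cr^{1/4}.$$

**Step 5: polynomial corrections.** Let $\Pi$ be the Taylor polynomial of $\Psi$ of degree $m$ at the origin. Its coefficients are at most $N^Cr^{1/4}$ by (22). Obtain $\Pi_0$ from $\Pi$ by setting $v,w,\bar x$ to zero and repeatedly replacing $y_i^2$ by $\rho y_i$.

On the lines $\Pi_0=\Pi$, and there $|\Pi|\le Cr^\nu$ for $|z|\le r$. As $\Pi_0$ is affine in each $y_i$, its coefficients of degree $i$ are at most $N^Cr^{\nu-i}$. The function $\Psi_2=\Psi-\Pi+\Pi_0$ agrees with $\Psi$ on the lines, and $\Lambda\Psi_2=Y$.

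Now prescribe the value $0$ at the origin, $\Psi_2+Y$ at the other points $c_b$, and $\Psi_2$ at the points $p+c_b$. These data are at most $N^Cr^\nu$, and $\Lambda$ annihilates them. Match them on the first cluster using the monomials $\prod_{i\in I}v_i$ with $I\ne\emptyset$. What remains on the second cluster has vanishing top mixed difference, so it is matched by the monomials $w\prod_{i\in I}v_i$ with $|I|<m$.

The resulting polynomial $\Pi_1$ has degree at most $m$, vanishes on the lines, and obeys the same coefficient bounds as $\Pi_0$. Set
$$\psi=\chi_R(\Psi_2-\Pi_1)+Y\chi_{\rho/4}.$$
Then $\psi(0)=Y$, which proves part 1, and $\hat\psi=\varphi$ on $J$. By Taylor's theorem and (22), $\psi$ is tame. Since $\rho^\nu\ge N^{1/4}u$,
$$\|\psi-\Psi\|\le N^Cr^{1/4}+CN^{-1/4}|Y|/u .$$

By (7), the samples outside $J\cup\{0\}$ contribute $\lesssim N^{-10}+N^{-1/6}Y^2/u^2$ to $\|\psi\|_t^2$. Those at the origin contribute at most $N^{1/8}Y^2/u^2$. Part 1 gives $|Y|/u\lesssim\varpi\|\varphi\|_1+N^{-11/20}$. Part 2 now follows from Step 1, and part 3 follows from Step 2 and Cauchy–Schwarz. Doubling $J$ changes only constants. ∎
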